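\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\wrap}{\mathrm{wr}}
\newcommand{\Ask}{\mathsf{Ask}}
\newcommand{\Ans}{\mathsf{Ans}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{The Round Complexity of Decentralized Policy Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized actor-critic (AC) algorithms let networked agents improve a joint policy while each agent keeps its policy to itself. They reach $\E\|\nabla J\|^2\le\epsilon$ in $\widetilde{\cO}(\epsilon^{-1})$ communication rounds. We determine, up to polylogarithmic factors, how many rounds this task requires. On every network with at least three agents and diameter $D$, the answer is $\widetilde\Theta(D\epsilon^{-1})$ if the policy parameterizations are private, and $\widetilde\Theta(D\epsilon^{-1/2})$ if they are public. Thus decentralized AC has the optimal dependence on $\epsilon$, and keeping policies local has a quadratic price. The lower bounds hold for all randomized protocols with unlimited local computation, polynomially many samples and polynomially long messages. The proof also gives an $\widetilde\Omega(\epsilon^{-1})$ round lower bound for general decentralized nonconvex optimization. It needs no linear-span or zero-respecting condition, and it holds when each agent knows its entire objective and may send messages of length superpolynomial in the dimension.
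\end{abstract}

\section{Introduction}

In cooperative multi-agent reinforcement learning (MARL), agents such as robots in a team or nodes of a wireless network act in a common environment. Each receives its own reward, and together they try to maximize the average return. In the fully decentralized model \cite{zhang}, there is no server, and information moves one network edge per communication round.

Chen, Zhou, Chen and Zou \cite{chen} gave a finite-time analysis of actor-critic (AC) in this model. Their agents disclose neither actions nor policies. Up to the critic's approximation error, they find an $\epsilon$-stationary joint policy in $\cO(\epsilon^{-1}\ln\epsilon^{-1})$ rounds. This is essentially one network-wide exchange per gradient step. However, an agent can do much more than take a gradient step between two exchanges. It can reuse samples, solve nonconvex subproblems exactly, probe the environment, or send higher derivatives and a long list of candidate moves. The lower bounds usually quoted in decentralized optimization restrict the form of the updates and do not cover all such strategies. This leaves a basic question open.
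\begin{itemize}[leftmargin=*,topsep=0pt]
\item \emph{Q1: Can agents that keep their policies local reach a stationary joint policy in substantially fewer than $\epsilon^{-1}$ rounds, by any method?}
\end{itemize}
Keeping policies local is a main design goal of decentralized AC, so it is also important to know what this goal costs.
\begin{itemize}[leftmargin=*,topsep=0pt]
\item \emph{Q2: How many rounds can be saved if the agents disclose their policies?}
\end{itemize}
We answer both questions up to polylogarithmic factors.

\begin{table}[h]
\centering
\caption{Communication rounds for reaching expected squared gradient norm $\epsilon$ on a network of diameter $D$. In the lower bounds of this work, sample sizes and message lengths may be arbitrary polynomials. The first row omits network factors and the critic error.}\label{tab}
\small
\begin{tabular}{llll}
\toprule
Problem & Paper & Algorithms covered & Rounds\\
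\midrule
MARL, private policies & \cite{chen} & decentralized AC & $\cO(\epsilon^{-1}\ln\epsilon^{-1})$\\
 & This work & all protocols & $\widetilde\Theta(D\epsilon^{-1})$\\
\midrule
MARL, public policies & This work & all protocols & $\widetilde\Theta(D\epsilon^{-1/2})$\\
\midrule
Nonconvex optimization & \cite{sunhong,ludesa} & linear-span or zero-respecting & $\Omega(D\epsilon^{-1})$\\
(worst-case network) & This work & all protocols & $\widetilde\Omega(D\epsilon^{-1})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our Contributions}
Table \ref{tab} compares our results with earlier ones.
\begin{itemize}[leftmargin=*,topsep=0pt]
\item \emph{Private policies:} Our main result, Theorem \ref{thm:private}, answers Q1 negatively. Every protocol needs $\widetilde\Omega(D\epsilon^{-1})$ rounds, even when the environment has one state and is known to all agents. The proof accounts for information that agents pass to each other through the environment.
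\item \emph{Public policies:} If the parameterizations are common knowledge and only rewards are local, then $\cO(D\epsilon^{-1/2}\ln\epsilon^{-1})$ rounds suffice (Theorem \ref{thm:upper}). This is optimal up to polylogarithmic factors (Theorem \ref{thm:public}), which answers Q2.
\item \emph{Decentralized nonconvex optimization:} Exchanging gradients is nearly round-optimal among all protocols for finding a stationary point of an average of smooth functions (Theorem \ref{thm:opt}). To our knowledge, this was known only for restricted classes of algorithms.
\end{itemize}
The main technical ingredient is a bounded smooth function, in polylogarithmic dimension, that implements a binary counter. Each increment uses one more link of a hidden chain, and every approximate stationary point reveals the end of the chain. We divide this function between two policies with bounded, Lipschitz scores, in such a way that each link costs an exchange of messages.

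\subsection{Related Work}

\textbf{Decentralized AC.} Asymptotic convergence was established in \cite{zhang}. Finite-time guarantees were given in \cite{chen}, and later for the average-reward objective \cite{hairi} and for single-timescale updates \cite{luo}. These are upper bounds.

\textbf{Sample complexity of policy gradient.} Variance reduction lowers the sample complexity of reaching stationarity to order $\epsilon^{-3/2}$ \cite{xu}, and lower bounds on samples are studied in \cite{paczolay,cesani}. Taking several steps on one importance-weighted batch is a standard device \cite{schulman,metelli}. Our upper bound applies it to communication.

\textbf{Lower bounds in distributed optimization.} Counting bits in distributed convex optimization goes back to \cite{tl}. Lower bounds on many rounds were proved under structural restrictions on the iterates, for convex problems in \cite{as,scaman} and for nonconvex problems in \cite{sunhong,ludesa}. Unrestricted lower bounds on bits are known for discrete local search \cite{bdn} and for equilibria of potential games \cite{br}. We borrow from \cite{br} the idea of auxiliary variables that copy the other party's position and report local information.

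\textbf{Oracle lower bounds for stationary points.} Gradient descent is query-optimal in high dimension \cite{carmon}. The low-dimensional problem was studied in \cite{bm}, and query-optimality in fixed dimension was recently established \cite{fixed1,fixed2}. A query lower bound does not limit an agent that knows its whole function, which is the situation in Theorems \ref{thm:private} and \ref{thm:opt}.

\textbf{Pointer chasing and verifiable lines.} Our communication problem combines pointer chasing \cite{nw} with sparse set intersection \cite{bfs}. Its analysis simulates transcripts in the spirit of lifting theorems \cite{gpw}. Following a verifiable line with logarithmically many checkpoints comes from reversible computation \cite{bennett} and its use in cryptographic hardness results \cite{bpr,hy}.

\section{Review of Multi-Agent RL}\label{sec:model}

We use the model of \cite{chen}. There are $M$ agents on a known connected undirected graph of diameter $D$. At time $h$ they all observe the state $s_h$. Agent $m$ takes an action $a_h^{(m)}$ and receives a reward $r_h^{(m)}$, neither of which is seen by the others. Rewards and transitions may depend on the joint action. The joint policy and the objective are
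\[
\pi_\omega(a|s)=\prod_{m=1}^M\pi^{(m)}_{\omega^{(m)}}(a^{(m)}|s),\qquad
J(\omega)=(1-\gamma)\,\E\Big[\sum_{h\ge0}\gamma^h\,\overline r_h\Big],
\]
where $\omega=[\omega^{(1)};\dots;\omega^{(M)}]\in\R^d$, $\overline r_h=\frac1M\sum_m r^{(m)}_h$, $\gamma\in(0,1)$, and $s_0$ has a fixed initial distribution. As in \cite{chen}, the environment can be restarted from this distribution.

A \emph{protocol with $R$ rounds and budget $B$} runs in phases $0,\dots,R$. A phase contains at most $B$ environment steps, whose number and restart times are fixed in advance. Every phase except the last ends with a communication round, in which each agent sends a message of $B$ bits to each neighbor. After phase $R$, agent $m$ outputs $\widehat\omega^{(m)}$. Each action, message and output may be any measurable function of a shared random seed and of the agent's \emph{view}, which consists of its initial knowledge and everything it has observed. In particular, actions need not be drawn from the parameterized policies. The protocol is \emph{$\epsilon$-accurate} on an instance if $\E\|\nabla J(\widehat\omega)\|^2\le\epsilon$.

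With \emph{private policies}, the map $\omega^{(m)}\mapsto\pi^{(m)}_{\omega^{(m)}}$ is initially known only to agent $m$. This is all that decentralized AC requires. With \emph{public policies}, all agents know all these maps. The word ``private'' describes initial knowledge only, and we do not restrict the content of messages.

\section{Round-Efficient Decentralized Policy Gradient}

One algorithm gives both upper bounds. At an anchor $\overline\omega$, the agents collect $N$ episodes of length $H$ under $\pi_{\overline\omega}$. Each agent rounds down its local returns $(1-\gamma)\sum_{h<H}\gamma^hr_h^{(m)}$ to finite precision. These numbers are averaged along a shortest-path tree and sent back, which takes at most $2D$ rounds. With the resulting team returns $\widehat G_1,\dots,\widehat G_N$, define
\begin{equation}\label{eq:ghat}
\widehat g(\omega)=\frac1N\sum_{i=1}^N\widehat G_i\,\nabla_\omega\prod_{h<H}\frac{\pi_\omega(a_{i,h}|s_{i,h})}{\pi_{\overline\omega}(a_{i,h}|s_{i,h})}.
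\end{equation}

\textbf{1. Private policies.} Block $m$ of $\widehat g(\overline\omega)$ involves only the team returns and the scores of agent $m$. The agents can therefore take one step per batch. One more pass over the tree gives them $\|\widehat g(\overline\omega)\|^2$ to the required precision.

\textbf{2. Public policies.} The agents draw actions using the shared seed, so each of them can reconstruct the joint actions from the states. Each can then evaluate \eqref{eq:ghat} at any $\omega$. They all take the same steps, without communicating, until $\omega$ leaves a ball of radius $\eta$ around the anchor.

\begin{algorithm}[h]
\caption{Decentralized Policy Gradient with Batch Reuse}\label{alg}
\begin{algorithmic}
\STATE \textbf{Initialize:} $\omega=0$ and $\delta=\sqrt{\epsilon/2}$. Let $L_J$ be the smoothness constant in \eqref{eq:LJ}.
\FOR{batches $1,\dots,I$}
\STATE Set $\overline\omega=\omega$, collect $N$ episodes, and average the returns over the network.
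\REPEAT
\STATE Compute $\|\widehat g(\omega)\|^2$ up to error $\delta^2/8$. If the result is at most $3\delta^2/8$, stop and output $\omega$.
\STATE Update $\omega\leftarrow\omega+\widehat g(\omega)/(2L_J)$.
\UNTIL{$\|\omega-\overline\omega\|>\eta$}
\ENDFOR
\STATE \textbf{Output:} $\omega$.
\end{algorithmic}
\end{algorithm}

\section{Finite-Time Analysis of Decentralized Policy Gradient}

We need two of the conditions used in \cite{chen}.

\begin{assum}\label{as:r}
All local rewards lie in $[0,1]$.
\end{assum}
\begin{assum}\label{as:pi}
The policies have positive densities with respect to a fixed base measure. For all $s$ and $a$, the joint score $\psi_\omega(a|s)=\nabla_\omega\ln\pi_\omega(a|s)$ has norm at most $C_\psi$ and is $L_\psi$-Lipschitz in $\omega\in\R^d$.
\end{assum}

\begin{thm}\label{thm:upper}
Let Assumptions \ref{as:r} and \ref{as:pi} hold, let $\epsilon\le1/2$, and regard $\gamma,C_\psi,L_\psi$ as constants. With the hyperparameters in Appendix \ref{app:upper}, Algorithm \ref{alg} is $\epsilon$-accurate and has the following complexities.
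\begin{enumerate}[leftmargin=*,topsep=0pt]
\item With private policies and $\eta=0$, it uses $\cO(D\epsilon^{-1})$ rounds and $\widetilde\cO(\epsilon^{-2})$ samples.
\item With public policies and $\eta=1/(HC_\psi)$, it uses $\cO(D\epsilon^{-1/2}\ln\epsilon^{-1})$ rounds and $\widetilde\cO(d\epsilon^{-3/2})$ samples.
\end{enumerate}
The budgets are $\widetilde\cO(\epsilon^{-1}\ln M)$ and $\widetilde\cO(d\epsilon^{-1}\ln M)$, respectively.
\end{thm}

The first item is a routine critic-free version of the guarantee in \cite{chen}. We include it so that the upper and lower bounds concern exactly the same task. In the second item, one batch remains useful over a distance that is constant up to a logarithm. It therefore raises $J$ by about $\sqrt\epsilon$, whereas a single step guarantees only about $\epsilon$.

\section{Hard Instances for Decentralized Policy Optimization}\label{sec:hard}

Fix integers $2\le k\le n$ and let $T=2^k-1$. For $1\le t\le T$, let $\ell(t)$ be the largest $\ell$ such that $2^\ell$ divides $t$. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and let $\varphi(x)=\int_{-\infty}^x\chi$. We write $\jb z=\sqrt{1+\|z\|^2}$, $\clip$ for coordinatewise truncation to $[-1,1]$, and $\odot$ for the coordinatewise product.

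\textbf{1. A chain shared by two parties.} Draw \emph{pointers} $p_1,\dots,p_{T+1}$ and vectors $\alpha_0,\dots,\alpha_T$ independently and uniformly from $\{\pm1\}^n$. Put $\beta_t=\alpha_t\odot p_{t+1}$. Alice's input is $X=(\alpha_0,X_1,\dots,X_T)$, where $X_t$ is a list of $Q$ key--value pairs. A uniformly random position of $X_t$ holds $(p_t,\alpha_t)$, and the other positions hold uniformly random \emph{decoys} from $\{\pm1\}^n\times\{\pm1\}^n$. Bob's input $Y=(\beta_0,Y_1,\dots,Y_T)$ is built in the same way from the pairs $(p_t,\beta_t)$. All positions and decoys are independent. Once the parties know $p_t$, they can look it up and obtain $p_{t+1}$ in one exchange. We call $(X,Y)$ \emph{separated} if $p_1,\dots,p_T$ and all decoy keys have pairwise inner products at most $n/8$.

\textbf{2. A smooth binary counter.} For $p\in\{\pm1\}^n$ and $z\in\R^n$, let
\[
c_p(z)=4p^\top z/\sqrt n-3\jb z,\qquad v_p(z)=\varphi(c_p(z)).
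\]
Thus $v_p(z)$ measures how far $z$ has moved into a cone around $p$. The counter has registers $z=(z_0,\dots,z_{k-1})\in(\R^n)^k$. Set $K=2n(60n)^3$ and $E_\ell=2^\ell(2K+3n\ell)$. We attach functions to the nodes of a binary tree. At the leaves, $G_{0,T}=0$ and
\begin{equation}\label{eq:leaf}
G_{0,t}(z)=K\Big(1+\frac{p_{t+1}^\top z_{\ell(t+1)}}{\sqrt n\,\jb{z_{\ell(t+1)}}}\Big),\qquad 0\le t<T.
\end{equation}
For $0\le\ell<k$ and each multiple $t\in[0,T]$ of $2^{\ell+1}$, put $t^+=t+2^\ell$, $v=v_{p_{t^+}}(z_\ell)$, $\theta=\chi(2^{-\ell}v-2)$, and
\begin{equation}\label{eq:node}
G_{\ell+1,t}=(1-\theta)\,G_{\ell,t}+\theta\,(E_\ell+G_{\ell,t^+})+2n\big[\varphi(v-1)-\varphi(v-3\cdot2^\ell)\big].
\end{equation}
Let $G=G_{k,0}$. Each node tests whether a register holds the pointer at the midpoint of the node's interval. The outcomes form the binary digits of a leaf $t$. That leaf pushes register $\ell(t+1)$ towards $p_{t+1}$, which increments the counter.

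\textbf{3. A bounded function with no easy stationary point.} Since $J$ is bounded, it also has approximate stationary points near its infimum. These must be hard to find as well. We therefore start from a periodic function and place a counter at each of its critical points. Let $P$ be the perfect square chosen in Lemma \ref{lem:periodic}. Define a $2P$-periodic wave $U$ by
\[
U(0)=0,\qquad U'(jP+u)=-(-1)^j\clip(u)\quad\text{for } j\in\mathbb Z,\ |u|\le P/2.
\]
Write $x\in\R^{2kn}$ as $x=Pj+u$ with $j\in\mathbb Z^{2kn}$ and $u\in[-P/2,P/2)^{2kn}$. If at least $kn$ entries of $j$ are even, let $\sigma=1$. Otherwise let $\sigma=-1$. Let $z(x)\in(\R^n)^k$ consist of the first $kn$ coordinates $u_i$ with $(-1)^{j_i}=\sigma$. Define
\begin{equation}\label{eq:F}
F(x)=\sum_iU(x_i)+\sigma\,\kappa(u)\,G(z(x)),\qquad \kappa(u)=\chi(2-8\|u\|/P).
\end{equation}

\textbf{4. A coupling that policies can implement.} The two agents' parameters will be tied together by
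\begin{equation}\label{eq:V}
V(e)=3\sqrt P\,\sum_{i=1}^{\sqrt P}\sum_{j=1}^i\frac{\cos\big((2j-1)\pi e/P\big)}{2j-1}.
\end{equation}
Like $U$, this function is nearly flat only close to $P\mathbb Z$. Its frequencies are at most $2\pi/\sqrt P$, so it can be realized by agents whose actions are very noisy.

\section{Lower Bounds for Arbitrary Protocols}

In the following theorems, $\epsilon\in(0,1)$ and $B\ge1$ are arbitrary, $\iota=\ln(3BM/\epsilon)$, and $c$ is an absolute constant. The network has $M\ge3$ agents and diameter $D$, and $\gamma\in(0,1)$ is arbitrary.

\begin{thm}\label{thm:private}
On every such network there is a family of instances with $d=\cO(\iota^2)$ that satisfy Assumptions \ref{as:r} and \ref{as:pi} with $C_\psi=3$ and $L_\psi=4$, for which the following holds. Every protocol with private policies and budget $B$ that is $\epsilon$-accurate on the whole family has
\[
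R\ \ge\ \frac{D}{\epsilon\,\iota^{c}}-D.
\]
All instances share one environment, which has a single state and finite action sets.
\end{thm}

If $B$ is polynomial in $d$, $M$ and $\epsilon^{-1}$, this matches Theorem \ref{thm:upper} up to polylogarithmic factors. With a single state, the constant feature gives an exact critic, and the mixing and feature assumptions of \cite{chen} hold trivially. Their total-variation condition on the policy follows from the bounded score. The lower bound therefore applies within the setting of their AC theorem. Some dependence on $B$ is necessary, since unlimited messages would let the agents publish their parameterizations.

\begin{thm}\label{thm:public}
On every such network there is a family of single-state instances with $d=\cO(\iota^2)$, one common policy class and unknown reward functions, satisfying Assumptions \ref{as:r} and \ref{as:pi} with $C_\psi=L_\psi=1$, for which the following holds. Every protocol with public policies and at most $B$ environment steps per phase that is $\epsilon$-accurate on the whole family has
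\[
R\ \ge\ \frac{D}{\sqrt\epsilon\,\iota^{c}}-D,
\]
even if its messages have unlimited length.
\end{thm}

The last theorem has no environment. Agent $m$ is given a complete description of a function $f_m$ on $\R^d$, and the goal is a stationary point of $f=\frac1M\sum_mf_m$.

\begin{thm}\label{thm:opt}
Suppose the network contains two sets of $\lceil M/4\rceil$ agents at distance $\Delta\ge1$. There is a family of instances with $d=\cO(\iota^2)$, $|f_m|\le1$ and $1$-Lipschitz gradients $\nabla f_m$, for which the following holds. If a protocol with $B$-bit messages lets every agent output a point $\widehat\omega$ with $\E\|\nabla f(\widehat\omega)\|^2\le\epsilon$ on every instance, then $R\ge\Delta/(\epsilon\iota^c)-\Delta$.
\end{thm}

On a ring with the usual gossip weights, $\Delta$ has the order of the inverse square root of the spectral gap. Theorem \ref{thm:opt} thus recovers the round bound of \cite{sunhong,ludesa} for all protocols, up to polylogarithmic factors. The messages may have $2^{\Omega(\sqrt d)}$ bits.

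The proof of Theorem \ref{thm:private} has to address three difficulties.
\begin{itemize}[leftmargin=*,topsep=0pt]
\item Bounded scores allow two agents to interact strongly in only a few directions, so we cannot give each of the roughly $\epsilon^{-1}$ links its own coordinate. The counter reuses $k$ registers, and its range exceeds $T$ only by a factor polynomial in $n$ (Lemma \ref{lem:counter}).
\item Reusing registers erases the history, so the function must recognize a correct pointer on sight. Recognition must not give the parties a shortcut along the chain. Lemma \ref{lem:chase} shows that it does not.
\item Neither agent can evaluate the counter alone. We add variables that carry a query to Bob and his answer to Alice, without creating any easy stationary point (Lemmas \ref{lem:split} and \ref{lem:tie}).
\end{itemize}

\section{Conclusion}
Finding a stationary joint policy takes $\widetilde\Theta(D\epsilon^{-1})$ rounds with private policies and $\widetilde\Theta(D\epsilon^{-1/2})$ rounds with public policies. We have not optimized the exponent of the logarithmic gap. The private lower bound is a worst-case statement over smooth parameterizations whose descriptions are longer than the budget. It does not exclude faster protocols for structured policy classes, or under the additional assumptions used to analyze natural AC.

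\appendix

\section{Notations}

\textbf{Polynomial bounds:} $\poly(n)$ denotes a quantity at most $n^a$ for an absolute constant $a$, which may change from line to line. The bound is uniform in $k\le n$, in $Q$ and in the inputs.

\textbf{Tame maps:} A differentiable map between Euclidean spaces is \emph{tame} if it and its Jacobian are both $\poly(n)$-Lipschitz. The sum or composition of two tame maps is tame. So is the product of two tame functions bounded by $\poly(n)$.

\textbf{The ramp:} $\varphi(x)=0$ for $x\le0$, and $x-1\le\varphi(x)\le x$ for $x\ge0$.

\textbf{Weights:} The \emph{weight} of a node of the counter is the product of the factors $1-\theta$ (left) and $\theta$ (right) along the path to it from the root. The weights on each level sum to one. The path to a leaf $t\ge1$ turns right at the node that tests $p_t$, so this leaf has positive weight only if $v_{p_t}(z_{\ell(t)})>2$.

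\textbf{Epochs:} Given $\Delta\ge1$, we divide the phases into consecutive groups of $\Delta$, called epochs. There are $\lceil(R+1)/\Delta\rceil$ epochs, numbered from $1$.

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

The log-likelihood of the first $h+1$ steps has a gradient that is bounded by $(h+1)C_\psi$ and is $(h+1)L_\psi$-Lipschitz. Hence $\nabla\E[\overline r_h]$ has norm at most $(h+1)C_\psi$ and Lipschitz constant at most $(h+1)^2C_\psi^2+(h+1)L_\psi$. Summing over $h$ shows that $\|\nabla J\|\le C_\psi/(1-\gamma)$ and that $\nabla J$ is Lipschitz with constant
\begin{equation}\label{eq:LJ}
L_J=\frac{2C_\psi^2}{(1-\gamma)^2}+\frac{L_\psi}{1-\gamma}.
\end{equation}
Choose $H=\cO(\ln\epsilon^{-1})$ so that truncation at $H$ changes the gradient by at most $\delta/16$. Round local returns to multiples of $\delta/(48HC_\psi)$. Take $I=\lceil32L_J/\delta^2\rceil+1$ in the private case and $I=\lceil8/(\delta\eta)\rceil+1$ in the public case.

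On the ball $\|\omega-\overline\omega\|\le1/(HC_\psi)$, the likelihood ratio in \eqref{eq:ghat} is less than $3$. Each summand therefore has norm at most $3HC_\psi$ and is $3(H^2C_\psi^2+HL_\psi)$-Lipschitz. Rounding changes $\widehat g$ by at most $\delta/16$. Without rounding, $\widehat g(\omega)$ is unbiased for the truncated gradient.

By Hoeffding's inequality in Hilbert space \cite{pinelis}, the mean of $N$ i.i.d.\ vectors of norm at most $b$ is at distance more than $t$ from its expectation with probability at most $2e^{-Nt^2/(8b^2)}$. We apply this to each batch, conditionally on the past. In the private case we need it only at the anchor, and we take $N=\widetilde\cO(\epsilon^{-1})$. In the public case we apply it on a net of the ball with mesh $\delta/[96(H^2C_\psi^2+HL_\psi)]$, and we take $N=\widetilde\cO(d\epsilon^{-1})$. These choices make all sampling errors at most $\delta/8$, except with probability $\epsilon(1-\gamma)^2/(2C_\psi^2)$. The exceptional event contributes at most $\epsilon/2$ to $\E\|\nabla J(\widehat\omega)\|^2$.

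Outside that event, $\|\widehat g-\nabla J\|\le\delta/4$ at every evaluation. If the algorithm stops, then $\|\widehat g\|\le\delta/\sqrt2$, so $\|\nabla J\|^2\le\delta^2=\epsilon/2$. If it steps from $\omega$ to $\omega^+$, then $\|\widehat g\|\ge\delta/2$, and smoothness gives
\[
J(\omega^+)-J(\omega)\ge\frac{\|\widehat g\|^2-\frac\delta4\|\widehat g\|}{2L_J}-\frac{\|\widehat g\|^2}{8L_J}\ge\frac{\|\widehat g\|^2}{8L_J}\ge\max\Big\{\frac{\delta^2}{32L_J},\ \frac\delta8\|\omega^+-\omega\|\Big\}.
\]
Since $0\le J\le1$, there are at most $32L_J/\delta^2$ steps, of total length at most $8/\delta$. A completed batch contains at least one step and covers length more than $\eta$. So the algorithm stops within $I$ batches. Each batch uses $NH$ samples and at most $4D$ rounds, with messages of $\widetilde\cO(N\ln M)$ bits. \qed

\section{Proof of Theorem \ref{thm:private}}\label{app:private}

Let $n=\lceil c_0\iota\rceil$, and let $2^k$ be the largest power of two not exceeding $1/(\epsilon n^{c_1})$. The absolute constant $c_1$ is chosen large first, and $c_0$ afterwards. Then $k\le n$. We may assume $k\ge2$, since otherwise the claim is vacuous for large $c$. Take $\Delta=\lceil D/5\rceil$, the agents Alice and Bob, and the set $\mathcal M$ from item 1 of Lemma \ref{lem:delay}. Let $\rho=|\mathcal M|/M\ge1/3$.

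\textbf{The instances.} For inputs $(X,Y)$, take the function
\[
\Phi(x,y,y')=h_A(x,y)+h_B(y')+K'\sum_iV(y_i-y_i')
\]
of Lemma \ref{lem:tie}, and let $d=\cO(n^2)$ be its number of variables. Set $\tau=\sqrt P/7$ and $(x,y,y')=\tau\omega/\sqrt d$. Alice owns the coordinates of $\omega$ corresponding to $(x,y)$, and Bob owns those corresponding to $y'$. Every other agent has a single action and no parameters.

By \eqref{eq:V} and the formula for the cosine of a difference,
\[
K'\sum_iV(y_i-y'_i)=\sum_{s\in\mathcal I}b_s\,g_s(y)\,g_s(y').
\]
Here each $g_s$ is a sine or cosine of one coordinate, with frequency $\xi_s\le2\pi/\sqrt P$. Moreover, $|\mathcal I|\le2d\sqrt P$, $b_s>0$ and $\sum_sb_s\le\poly(n)P$. Since $h_A$ and $h_B$ are tame and bounded by $\poly(n)P$, there is $Z\le\poly(n)P$, independent of the inputs, with the following property. As functions of $\omega$, both $h_A/Z$ and $h_B/Z$ have absolute value, gradient norm and gradient Lipschitz constant at most $1/2$.

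Alice's action is a vector of signs $(a_0,(a_s)_{s\in\mathcal I})$. Her policy draws a vector $\zeta$ of independent standard logistic variables, and then conditionally independent signs $a_s$ with means $g_s(y+\tau\zeta)$. Independently, it draws $a_0$ with mean $h_A(x,y)/Z$. Bob's policy draws $(a_0',(a_s'))$ in the same way from $y'$ and $h_B$. The characteristic function of the logistic law gives
\[
\E a_s=\lambda_sg_s(y),\qquad \lambda_s=\frac{\pi\tau\xi_s}{\sinh(\pi\tau\xi_s)}\ge\frac14.
\]
Agents outside $\mathcal M$ receive reward zero. Agents in $\mathcal M$ receive
\[
\frac12+\frac1{2Z'}\Big(Z(a_0+a'_0)+\sum_sb_s\lambda_s^{-2}a_sa'_s\Big)\in[0,1],\qquad Z'=2Z+\sum_sb_s\lambda_s^{-2}\le\poly(n)P.
\]
This environment does not depend on $(X,Y)$. Alice's policy depends only on $X$, and Bob's only on $Y$. The objective is $J=\rho\big(\frac12+\frac{\Phi}{2Z'}\big)$. Since $P\le\poly(n)T$,
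\begin{equation}\label{eq:scale}
\|\nabla\Phi\|=\frac{2Z'\sqrt d}{\rho\tau}\,\|\nabla J\|\le\poly(n)\sqrt T\,\|\nabla J\|.
\end{equation}

\textbf{The scores.} The logarithm of the logistic density has first and second derivatives bounded by $1$. Hence the log-density of $y/\tau+\zeta$ has gradient and Hessian in $\omega$ of norm at most $1$. The signs $(a_s)_{s\in\mathcal I}$ are obtained from this vector through a fixed channel. Their score is thus the conditional mean of that gradient. The Jacobian of their score is the conditional mean of that Hessian plus the conditional covariance of the gradient. These have norms at most $1$ and $2$. The score of $a_0$ is also bounded by $1$ and $2$-Lipschitz, by the choice of $Z$. The two agents have disjoint parameters, so Assumption \ref{as:pi} holds with $C_\psi=3$ and $L_\psi=4$.

\textbf{Decoding.} Draw $(X,Y)$ as in Section \ref{sec:hard} and run an $\epsilon$-accurate protocol. By Markov's inequality, $\|\nabla J(\widehat\omega)\|^2\le2\epsilon$ with probability at least $1/2$. Suppose this happens and $(X,Y)$ is separated. For large $c_1$, \eqref{eq:scale} and Lemma \ref{lem:tie} give $\|\nabla F(x)\|<1/2$ at Alice's output $x$. Lemma \ref{lem:periodic} then gives $c_{p_T}(z_0(x))>0$. By \eqref{eq:disjoint}, no other key in $X_T$ has this property, so Alice can name $p_T$.

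\textbf{Reduction to two parties.} Suppose $R<\Delta(T-1)$, so that there are fewer than $T$ epochs. Fix the seed. Define the \emph{record} of an epoch to be all actions and messages of Alice and Bob in it. Append Alice's guess of $p_T$ to the last record.

Consider two executions with the same $X$ and the same records before some epoch. By induction on time, all agents except Bob have the same views in both executions when this epoch begins. Item 2 of Lemma \ref{lem:delay}, with $\mathcal C=\mathcal M\cup\{\text{Bob}\}$, shows that Alice's part of the new record is also the same. It is therefore a function of $X$ and the earlier records. The symmetric statement holds for Bob. The records thus form a two-party protocol with fewer than $T$ simultaneous exchanges, of total length at most
\[
C=2MTB(M+|\mathcal I|+1)+n.
\]
Set $Q=10^4CT^2$. By Hoeffding's inequality, separation fails with probability at most $2T^2Q^2e^{-n/128}$. As $\ln(TQ)=\cO(\iota+\ln n)$, this is at most $1/8$ for large $c_0$. Averaged over the seed, Alice therefore names $p_T$ with probability at least $3/8$. This contradicts Lemma \ref{lem:chase}. Hence
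\[
R\ge\Delta(T-1)\ge\frac D5\Big(\frac1{2\epsilon n^{c_1}}-2\Big).
\]
Since $\iota>2$, the constant factors can be absorbed into $\iota^c$. \qed

\section{Proof of Theorem \ref{thm:public}}

Choose $n,k,\Delta,\mathcal M,\rho$ and Alice as in Appendix \ref{app:private}, with $\sqrt\epsilon$ in place of $\epsilon$ in the choice of $k$. Draw the pointers uniformly and let $d=2kn$. By Lemma \ref{lem:periodic}, there are $Z\le\poly(n)T$ and $\Lambda\le\poly(n)$ such that $|F|\le Z$ and $\nabla F$ is $\Lambda$-Lipschitz.

Only Alice has a choice of action. Her policy plays $a=x+\tau\zeta\in\R^d$, where $x=\tau\omega/\sqrt d$, $\tau=1/(10\Lambda\sqrt d)$ and $\zeta$ has independent standard logistic coordinates. It satisfies Assumption \ref{as:pi} with $C_\psi=L_\psi=1$. Agents in $\mathcal M$ receive $\frac12+F(a)/(2Z)$, and the others receive zero. Since $\E\|\zeta\|\le2\sqrt d$,
\[
\|\nabla F(x)\|\le\|\E\nabla F(x+\tau\zeta)\|+\tfrac15\le\poly(n)\,T\,\|\nabla J(\omega)\|+\tfrac15.
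\]
Say that a point $a\in\R^d$ \emph{hits} $t\in\{1,\dots,T\}$ if $c_{p_t}(z_\ell(a))>0$ for some $\ell$. For large $c_1$, Markov's inequality and Lemma \ref{lem:periodic} show that the output $x$ of an $\epsilon$-accurate protocol hits $T$ with probability at least $1/2$. By Hoeffding's inequality, a point independent of $p_t$ hits $t$ with probability at most $ke^{-9n/32}$.

Let $F_i$ be obtained from $F$ by replacing $v_{p_t}$ with zero for all $t>i$. Only leaves $t\le i$ then have positive weight, so $F_i$ depends only on $p_1,\dots,p_{i+1}$. It agrees with $F$ at every point that hits no $t>i$.

Suppose there are at most $T$ epochs. Consider a modified execution in which the rewards of epoch $e$ are computed from $F_{e-1}$. By item 2 of Lemma \ref{lem:delay}, with $\mathcal C=\mathcal M$, Alice's actions and any output in epoch $e$ depend only on the seed and on the rewards of earlier epochs. They are thus functions of the seed and $p_1,\dots,p_{e-1}$. The probability that, for some $e$, one of these points hits some $t\ge e$ is at most
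\[
(MTB+1)\,Tk\,e^{-9n/32}<\tfrac12
\]
for large $c_0$. Outside this event, the modified execution coincides with the real one, and the output does not hit $T$. This is a contradiction. Hence $R\ge\Delta T$, which proves the claim. \qed

\section{Proof of Theorem \ref{thm:opt}}

Choose $n$ and $k$ as in Appendix \ref{app:private}, and set $(x,y,y')=\sqrt P\,\omega$. Give the function $(\Phi-h_B)/Z$ to every agent in the first set, and $h_B/Z$ to every agent in the second. These functions depend only on $X$ and only on $Y$, respectively. All other agents get the zero function.

From \eqref{eq:V}, $|V|\le3P(1+\ln P)$ and $|V''|\le3\pi^2$. Together with Lemma \ref{lem:tie}, this shows that some $Z\le\poly(n)P$ makes every $f_m$ bounded by $1$, with a $1$-Lipschitz gradient. Also, $\|\nabla\Phi\|\le4ZP^{-1/2}\|\nabla f\|\le\poly(n)\sqrt T\|\nabla f\|$. Any agent in the first set can therefore decode $p_T$ as in Appendix \ref{app:private}.

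Suppose $R<\Delta(T-1)$. Let the record of an epoch consist of all messages sent by agents in the two sets, and append the guess of $p_T$ to the last record. Apply item 2 of Lemma \ref{lem:delay} with $\mathcal C$ equal to either set. It shows that the other set's part of a record depends only on its own input and the earlier records. We obtain a two-party protocol with fewer than $T$ simultaneous exchanges and at most $C=M^3TB+n$ bits. With $Q=10^4CT^2$, it contradicts Lemma \ref{lem:chase} as before. \qed

\section{Supporting Lemmas}

We first record three facts about the cones. Write $\overline p=p/\sqrt n$ and $b_p(z)=\overline p^\top z/\jb z$. Direct differentiation gives
\begin{align}
\overline p^\top\nabla c_p(z)&\ge1, & z^\top\nabla c_p(z)&=c_p(z)+3/\jb z,\label{eq:dc}\\
\overline p^\top\nabla b_p(z)&=\frac{\jb z^2-(\overline p^\top z)^2}{\jb z^3}\ge\frac1{\jb z^{3}}, & z^\top\nabla b_p(z)&=\frac{\overline p^\top z}{\jb z^3}.\label{eq:db}
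\end{align}
If $p^\top p'\le n/8$, then $\|\overline p+\overline p'\|\le3/2$, and so
\begin{equation}\label{eq:disjoint}
c_p(z)+c_{p'}(z)\le6\|z\|-6\jb z<0\quad\text{for all } z.
\end{equation}

\begin{lemma}\label{lem:counter}
For every choice of pointers, the counter has the following properties.
\begin{enumerate}[leftmargin=*,topsep=0pt]
\item $0\le G_{\ell,t}\le E_\ell$ at every node, and $G$ is tame.
\item $|z^\top\nabla G(z)|\le\poly(n)T$ for all $z$.
\item If $\|\nabla G(z)-\clip(z)\|<1/2$, then $c_{p_T}(z_0)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We start with item 1. The leaves lie in $[0,2K]$, and the bracket in \eqref{eq:node} lies in $[0,3\cdot2^\ell]$. The range bound follows from $E_{\ell+1}=2E_\ell+6n2^\ell$. The leaves and brackets are tame. The first and second derivatives of $\theta$ are at most $2^{-\ell}\poly(n)$, while
\begin{equation}\label{eq:gap}
0\le E_\ell+G_{\ell,t^+}-G_{\ell,t}\le2E_\ell\le2^\ell\poly(n).
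\end{equation}
Let $\Lambda_\ell$ and $\Lambda'_\ell$ be the suprema of the gradient and Hessian norms on level $\ell$. The product rule gives $\Lambda_{\ell+1}\le\Lambda_\ell+\poly(n)$ and $\Lambda'_{\ell+1}\le\Lambda'_\ell+\poly(n)(1+\Lambda_\ell)$, with the same polynomials on every level. There are $k\le n$ levels, so $G$ is tame.

For item 2, write $\nabla G$ as a weighted sum of leaf gradients and of terms $\lambda\nabla v$, one for each internal node. Here $\lambda$ is the partial derivative of \eqref{eq:node} in $v$. By \eqref{eq:gap}, $0\le\lambda\le\poly(n)$. Also, $\lambda=0$ unless $1<v<3\cdot2^\ell+1$, and in that range \eqref{eq:dc} gives $|z^\top\nabla v|\le3\cdot2^\ell+5$. By \eqref{eq:db}, each leaf satisfies $|z^\top\nabla G_{0,t}|\le K$. Summing over the levels proves item 2.

For item 3, we descend the tree. Suppose that, near $z$, the function $G$ equals $G_{\ell+1,t}$ plus a function of the registers with index above $\ell$. This holds at the root. Let $p=p_{t^+}$ and $v=v_p(z_\ell)$. The only leaf below this node that involves $z_\ell$ is $t^+-1$, and its pointer is also $p$. Thus
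\[
\nabla_{z_\ell}G=\lambda\nabla v_p(z_\ell)+\mu\nabla b_p(z_\ell)\quad\text{for some }\lambda,\mu\ge0.
\]
If $2\le v\le3\cdot2^\ell$, then $\lambda\ge2n$ and $\nabla v_p=\nabla c_p$. By \eqref{eq:dc} and \eqref{eq:db}, the component of $\nabla_{z_\ell}G-\clip(z_\ell)$ along $\overline p$ is then at least $2n-\sqrt n\ge1$, contrary to the hypothesis. So $v<2$ or $v>3\cdot2^\ell$. In either case $\theta$ is locally constant, equal to $0$ or $1$, and we continue at the corresponding child.

If the descent ends at leaf $T$, its last step shows that $v_{p_T}(z_0)>3$, as required. Suppose it ends at a leaf $t<T$. Put $\ell=\ell(t+1)$, $p=p_{t+1}$ and $w=z_\ell$. The descent turned left when it tested $p$, so $v_p(w)<2$ and $c_p(w)<3$. The vector $g=\nabla_{z_\ell}G-\clip(w)$ has norm less than $1/2$ and equals
\[
g=\lambda\nabla c_p(w)+K\nabla b_p(w)-\clip(w)\quad\text{for some }\lambda\in[0,2n].
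\]
If $\jb w\le60n$, then $\overline p^\top g\ge K/(60n)^3-\sqrt n\ge1$, which is impossible. Otherwise $\|w\|\ge59n$. Using $w^\top\clip(w)\ge\|w\|-n$, we obtain
\[
-\frac{\|w\|}2\le w^\top g\le12n+\frac{K\,\overline p^\top w}{\jb w^3}-\|w\|+n.
\]
Hence $K\overline p^\top w/\jb w^3\ge\|w\|/4$, which forces $\overline p^\top w>0$ and $K/\jb w^3\ge1/4$. From $c_p(w)<3$ we also have $\overline p^\top w\le0.8\jb w$. Now \eqref{eq:db} gives $\overline p^\top g\ge0.09\jb w^2-\sqrt n\ge1$, which is again impossible.
\end{proof}

\begin{lemma}\label{lem:periodic}
There is a perfect square $P$ with $E_k\le P\le\poly(n)T$, independent of the pointers, for which $F$ is tame and $|F|\le\poly(n)T$, and for which $\|\nabla F(x)\|<1/2$ implies $c_{p_T}(z_0(x))>0$.
\end{lemma}

\begin{proof}
The second term of \eqref{eq:F} vanishes when $\|u\|\ge P/4$, and hence near the cell boundaries. The first and second derivatives of $\kappa$ are $\cO(1/P)$, and $0\le G\le P$. So $F$ is tame. The bound on $|F|$ follows from $|U|\le P$.

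Suppose $\|u\|\ge P/8$, and define $\widetilde u_i=(-1)^{j_i}u_i$. Since $|\widetilde u^\top\nabla\kappa(u)|=\cO(1)$, items 1 and 2 of Lemma \ref{lem:counter} give, with $z=z(x)$,
\[
\widetilde u^\top\nabla F(x)=-u^\top\clip(u)+\kappa(u)\,z^\top\nabla G(z)+\sigma G(z)\,\widetilde u^\top\nabla\kappa(u)\le-\|u\|+\poly(n)T.
\]
The last polynomial does not depend on $P$. Choose $P$ so that $P/16$ exceeds this term. The right side is then at most $-\|u\|/2$, so $\|\nabla F(x)\|\ge1/2$.

If $\|u\|<P/8$, then $\kappa=1$ near $u$. The part of $\nabla F(x)$ in the selected coordinates is $\sigma(\nabla G(z)-\clip(z))$, and item 3 of Lemma \ref{lem:counter} applies.
\end{proof}

The next two lemmas divide $F$ between the parties. Call $X$ (or $Y$) \emph{valid} if its own keys have pairwise inner products at most $n/8$.

\begin{lemma}\label{lem:split}
There are tame maps $\Ask$, $\Ans$ and $\Out$, on spaces of dimension $\cO(n^2)$, such that for separated inputs
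\[
F(x)=\Out\big(x,\Ans(\Ask(x))\big)\quad\text{for all }x.
\]
The map $\Ask$ is independent of the inputs. The map $\Ans$ is defined for every valid $Y$, depends only on $Y$, and is $P$-periodic in each coordinate. The function $\Out$ is defined for every valid $X$, depends only on $X$, is bounded by $\poly(n)P$, and is $P$-periodic in each coordinate of its second argument.
\end{lemma}

\begin{proof}
We first divide $G$. Bob's answer $\mathsf{ans}(z)$ consists of $\mathbf w_*=\beta_0$ and, for each register $\ell$,
\[
w_\ell=\sum_{t=1}^T\sum_{(p,\beta)\in Y_t}v_p(z_\ell),\qquad \mathbf w_\ell=\sum_{t=1}^T\sum_{(p,\beta)\in Y_t}\chi(c_p(z_\ell))\,\beta.
\]
For $1\le t\le T$, Alice forms
\[
a_t=\sum_{(p,\alpha)\in X_t}v_p(z_{\ell(t)}),\qquad \mathbf a_t=\sum_{(p,\alpha)\in X_t}\chi(c_p(z_{\ell(t)}))\,\alpha.
\]
By \eqref{eq:disjoint}, each of these sums has at most one nonzero term near any point, so each is tame.

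For an arbitrary vector $w$ with the same format as $\mathsf{ans}(z)$, define $\Gamma(z,w)$ by \eqref{eq:leaf} and \eqref{eq:node} with two substitutions.
\begin{itemize}[leftmargin=*,topsep=0pt]
\item At an internal node, replace $v$ by $a_{t^+}-\varphi(a_{t^+}-w_\ell)$.
\item At a leaf $1\le t<T$, replace $p_{t+1}$ by $\mathbf a_t\odot\sin(\frac\pi2\mathbf w_{\ell(t)})$, with the sine taken coordinatewise. At leaf $0$, replace $p_1$ by $\alpha_0\odot\sin(\frac\pi2\mathbf w_*)$.
\end{itemize}
The substituted quantities are tame, and the substituted vectors lie in $[-1,1]^n$. The proof of item 1 of Lemma \ref{lem:counter} therefore shows that $\Gamma$ is tame, with values in $[0,E_k]$.

We claim that $\Gamma(z,\mathsf{ans}(z))=G(z)$ for separated inputs. At a node with $v>0$, we have $a_{t^+}=w_\ell=v$, so the substitution changes nothing. At a node with $v=0$, either $a_{t^+}=0$, or $z_\ell$ lies in the cone of one of Alice's decoys and $w_\ell=0$. In both cases the substituted value lies in $[0,1]$, where $\theta$ and the bracket in \eqref{eq:node} vanish. Thus all weights and brackets agree. A leaf $1\le t<T$ of positive weight has $c_{p_t}(z_{\ell(t)})>2$, so its substituted vector is $\alpha_t\odot\beta_t=p_{t+1}$. At leaf $0$ the substituted vector is always $p_1$. This proves the claim.

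Let $\wrap$ be the $P$-periodic function equal to $e\,\chi(3-8|e|/P)$ for $|e|\le P/2$, applied coordinatewise. It is tame and is the identity on $[-P/4,P/4]$. Set
\begin{gather*}
\Ask(x)=\chi(3-8\|u\|/P)\,z(x),\qquad \Ans(q)=\mathsf{ans}(\wrap(q)),\\
\Out(x,w)=\sum_iU(x_i)+\sigma\kappa(u)\,\Gamma\big(z(x),\wrap(w)\big).
\end{gather*}
The cutoffs vanish near the cell boundaries, have derivatives $\cO(1/P)$, and multiply quantities of size at most $P$. So all three maps are tame. Wherever $\kappa(u)>0$, we have $\|z(x)\|\le P/4$ and $\Ask(x)=z(x)$. As $v_p(z_\ell)\le\|z_\ell\|$, all entries of $\mathsf{ans}(z(x))$ are then at most $P/4$ in absolute value. Both uses of $\wrap$ act as the identity there, and the formula follows.
\end{proof}

\begin{lemma}\label{lem:tie}
There are a number $K'\le\poly(n)$ independent of the inputs, a function $h_A$ depending only on $X$, and a function $h_B$ depending only on $Y$, with the following properties. Both functions are tame and bounded by $\poly(n)P$. The function
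\[
\Phi(x,y,y')=h_A(x,y)+h_B(y')+K'\sum_iV(y_i-y_i')
\]
has $\cO(n^2)$ variables. For some absolute constant $a$ and all separated inputs, $\|\nabla\Phi(x,y,y')\|\le n^{-a}$ implies $\|\nabla F(x)\|<1/2$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:steep}
\min\{|U'(e)|,\ |V'(e)|\}\ge\min\{1,\dist(e,P\mathbb Z)\}.
\end{equation}
For $U$ this is immediate. For $V$, symmetry lets us assume $0<e\le P/2$. Put $S=\sqrt P$ and $\vartheta=\pi e/P$. Summing the sines gives
\[
|V'(e)|=\frac{3\pi A}{\sin\vartheta},\qquad A=\frac1S\sum_{i=1}^S\sin^2(i\vartheta)=\frac12-\frac{\sin(S\vartheta)\cos((S+1)\vartheta)}{2S\sin\vartheta}.
\]
If $S\vartheta\le\pi/2$, then $\sin(i\vartheta)\ge2i\vartheta/\pi$, so $A\ge4P\vartheta^2/(3\pi^2)$ and $|V'(e)|\ge4e$. Otherwise $S\sin\vartheta\ge S\sin(\pi/(2S))\ge\sqrt2$, so $A\ge0.14$ and $|V'(e)|\ge1$. This proves \eqref{eq:steep}.

Let $y=(q,w)$ and $y'=(q',w')$ each consist of a query and an answer. Define
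\[
h_A=\Out(x,w)+K'\sum_iU\big(q_i-\Ask_i(x)\big),\qquad h_B=K'\sum_iU\big(w'_i-\Ans_i(q')\big).
\]
If a party's input is not valid, set its function to zero instead. Tameness and boundedness follow from Lemma \ref{lem:split}.

Now let the inputs be separated. Introduce coordinates $(x,e)$, with $e=(e^1,e^2,e^3,e^4)$, through the tame bijection
\[
q=\Ask(x)+e^1,\qquad q'=q+e^2,\qquad w'=\Ans(q')+e^3,\qquad w=w'+e^4.
\]
In these coordinates $\Phi=\widetilde F(x,e)+K'\sum_iU_i(e_i)$, where each $U_i$ is $U$ or $V$, and
\[
\widetilde F(x,e)=\Out\big(x,\ \Ans(\Ask(x)+e^1+e^2)+e^3+e^4\big).
\]
The function $\widetilde F$ is tame. It equals $F(x)$ whenever all entries of $e$ lie in $P\mathbb Z$.

Let $\Lambda\in[1,\poly(n)]$ bound the Lipschitz constants of $\widetilde F$, of $\nabla\widetilde F$ and of the bijection. None of these depends on $K'$. Take $K'=10\Lambda^2d$, where $d$ is the number of variables. If $\|\nabla\Phi\|\le1/(5\Lambda)$ in the original coordinates, then the gradient in the new coordinates has norm at most $1/5$. Hence $K'|U_i'(e_i)|\le2\Lambda$ for every $i$. By \eqref{eq:steep}, each $e_i$ is within $2\Lambda/K'$ of $P\mathbb Z$. Therefore
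\[
\|\nabla F(x)\|\le\|\nabla_x\widetilde F(x,e)\|+\Lambda\sqrt d\cdot\frac{2\Lambda}{K'}\le\frac15+\frac15<\frac12.\qedhere
\]
\end{proof}

We next bound the progress that two parties can make along the chain. In a \emph{simultaneous exchange}, each party sends a message of predetermined length that depends on its input and on the earlier exchanges.

\begin{lemma}\label{lem:chase}
Let $n\ge5$, $C\ge T+10$ and $Q\ge10^4CT^2$. Consider a deterministic protocol on the random inputs $(X,Y)$, with fewer than $T$ simultaneous exchanges and at most $C$ bits in total. Any function of its transcript equals $p_T$ with probability at most $1/8$.
\end{lemma}

\begin{proof}
Denote the planted entries by $X_0^*=\alpha_0$, $X_t^*=(p_t,\alpha_t)$, $Y_0^*=\beta_0$ and $Y_t^*=(p_t,\beta_t)$. The entries of $X^*$ are independent and uniform, and so are those of $Y^*$.

Let $\Pi$ be the transcript before exchange $i\ge1$, and let $\mathcal X_\Pi$ be the set of inputs of Alice consistent with it. Given $(X^*,Y^*)$, the inputs are independent, and they remain so given $\Pi$. Thus, given $(X^*,Y^*,\Pi)$, the next two messages are independent. Alice's message $Z$ has the law $\mathsf K$ obtained by drawing $X$ conditionally on $X^*$ and on $X\in\mathcal X_\Pi$.

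Define a \emph{simulated} transcript on the same planted entries as follows. In exchange $i$, Alice's message has the law $\mathsf K'$ obtained by conditioning $X$ only on $X^*_{<i}$ and on $X\in\mathcal X_\Pi$. Bob's message is generated independently in the same way. Conditional laws on null events are chosen arbitrarily, as functions of the conditioning data. The first $i$ simulated exchanges use only $(X^*_{<i},Y^*_{<i})$, which is determined by $\alpha_0,\dots,\alpha_{i-1}$ and $p_1,\dots,p_i$. This has two consequences. First, the whole simulated transcript is independent of $p_T$. Second, before exchange $i$ of the simulation, $X^*_{\ge i}$ is uniform given $(\Pi,X^*_{<i})$. Indeed, $X^*_{<i}$ determines all planted entries used so far. The same holds for Bob.

Call $(\Pi,X^*_{<i})$ \emph{good} if the set $\mathcal X_\Pi$ has probability at least $2^{-2C}$ under the law of $X$ given $X^*_{<i}$. In the real execution, a transcript $\Pi$ can occur only if $X\in\mathcal X_\Pi$, and there are at most $2^C$ transcripts. So the real pair fails to be good with probability at most $2^{-C}$.

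Fix a good pair. Given only $X^*_{<i}$, the lists $X_{\ge i}$ are uniform, and their planted positions are uniform and independent of $X$. Condition further on $X\in\mathcal X_\Pi$, and call the resulting law $\mathsf Q$. The positions remain uniform and independent of $X$. Let $b$ be the bit length of $X^*_{\ge i}$, so that $X_{\ge i}$ has $Qb$ bits. With entropies in bits under $\mathsf Q$, goodness gives $\mathsf H(X_{\ge i})\ge Qb-2C$, and hence $\mathsf H(X_{\ge i}\mid Z)\ge Qb-3C$.

The $Q$ simultaneous cyclic shifts of any vector of positions partition the entries of these lists. Subadditivity of entropy therefore gives
\[
\mathsf H(X^*_{\ge i}\mid Z)\ge\mathsf H(X^*_{\ge i}\mid Z,\text{positions})\ge\frac{\mathsf H(X_{\ge i}\mid Z)}Q\ge b-\frac{3C}Q.
\]
Under $\mathsf Q$, the marginal law of $Z$ is $\mathsf K'$, and its conditional law given $X^*_{\ge i}$ is $\mathsf K$. By Pinsker's inequality, the law of $(X^*_{\ge i},Z)$ is within $\sqrt{2C/Q}$ in total variation of $\mathrm{uniform}\otimes\mathsf K'$. In particular, its first marginal is within that distance of uniform. The triangle inequality yields
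\[
\E_{X^*_{\ge i}\sim\mathrm{uniform}}\ d_{\mathrm{TV}}(\mathsf K,\mathsf K')\le2\sqrt{2C/Q}.
\]

Couple the real and simulated transcripts maximally in each exchange, for as long as they agree. The law of $(X^*,Y^*,\Pi)$ restricted to agreement so far is dominated by both the real and the simulated law. We use the real law to bound the pairs that are not good, and the simulated law to apply the last display. Counting both parties, the first disagreement occurs in exchange $i$ with probability at most $2^{1-C}+4\sqrt{2C/Q}$. The success probability is therefore at most
\[
2^{-n}+T\big(2^{1-C}+4\sqrt{2C/Q}\big)\le\tfrac18.\qedhere
\]
\end{proof}

Finally, we account for the network and for signaling through rewards.

\begin{lemma}\label{lem:delay}
The following statements hold.
\begin{enumerate}[leftmargin=*,topsep=0pt]
\item Let $M\ge3$ and $\Delta=\lceil D/5\rceil$. There are two agents, Alice and Bob, and a set $\mathcal M$ of at least $M/3$ agents, such that Alice, Bob and $\mathcal M$ are at pairwise distances at least $\Delta$.
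\item Let $\Delta\ge1$. Consider two executions of a protocol with the same seed, in which the state is constant and all agents outside a set $\mathcal C$ receive reward zero. Suppose that these agents have the same views in both executions at the start of an epoch. Then every agent at distance at least $\Delta$ from $\mathcal C$ has the same actions, outgoing messages and output in both executions during that epoch.
\end{enumerate}
\end{lemma}

\begin{proof}
For item 1, if $D=1$, take any three agents. Otherwise take the two ends and a midpoint of a shortest path of length $D$. Their pairwise distances are at least $\lfloor D/2\rfloor>2(\Delta-1)$. In both cases the three balls of radius $\Delta-1$ around the chosen agents are disjoint. Let Alice and Bob be the centers of the two smallest balls, and let $\mathcal M$ contain all agents outside those two balls.

For item 2, environment steps cannot create a difference in the view of an agent outside $\mathcal C$. A communication round spreads differences by one edge. After $i$ rounds of the epoch, only agents within distance $i$ of $\mathcal C$ can therefore have different views. Every action, message and output in the epoch is chosen after at most $\Delta-1$ of its rounds.
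\end{proof}

\end{document}
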